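# On the Consistency of the Vector-valued Zenga Curve Estimator: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifna and Sunoj introduced a vector-valued bivariate Zenga curve and stated that its nonparametric estimator is strongly consistent. We prove this theorem by counting. The observations selected by ranks and those selected by the population thresholds differ in only $o(n)$ indices, so the result follows from the ordinary strong law of large numbers. No convergence of empirical quantiles or distribution functions is needed. The argument requires only continuous marginals and a first moment, avoids a step of the original proof that can fail, and also gives locally uniform convergence.

**Keywords:** Zenga curve, conditional quantile function, nonparametric estimation, strong consistency.

## 1. Introduction

Since Lorenz (1905) and Gini (1912), inequality has been studied by ranking a population and comparing what its parts receive. The curve of Zenga (2007) makes this comparison through
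$$I(u)=1-\frac{M^-(u)}{M^+(u)},\qquad 0<u<1, \tag{1.1}$$
where $M^-(u)$ is the mean of the poorest fraction $u$ and $M^+(u)$ is the mean of the rest. Using the bivariate quantile function of Vineshkumar and Nair (2019), Shifna and Sunoj (2026a), cited below as SS, applied (1.1) to one variable within the upper tail of another. They called the result the vector-valued bivariate Zenga curve (VBZC).

Related estimators have a long literature. Goldie (1977) proved uniform strong consistency of the empirical Lorenz curve. Gribkova, Wang and Zitikis (2025) showed that integrated quantiles can be estimated consistently even where the quantiles cannot. For one variable averaged according to the ranks of another, Dudkina and Gribkova (2020) proved a strong law using conditional independence, van Zwet's theorem and Rosenthal's inequality. Gribkova, Su and Zitikis (2022) proved consistency of the empirical tail conditional allocation, which estimates the quantity $\mu_{12}$ below. The VBZC estimator involves a second ranking inside the selected subsample. Shifna and Sunoj (2026b) study a Lorenz analogue of the VBZC; the estimation section of that paper has not been compared with the present argument.

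Our objective is a simpler proof of SS Theorem 5.4, the strong consistency of the VBZC estimator. SS do not single out a main theorem. We take this one because it is their final theorem and supports their simulations and data analysis. The other natural candidates, SS Theorems 2.1 and 5.1, are false as stated, as Examples 4.1 and 2.1 show.

The proof uses two familiar devices, neither of which is claimed as new. One is truncation. The other is the comparison of a rank cutoff with a fixed cutoff, known from the theory of trimmed means (see Stigler, 1973). The point is that making this comparison twice, on sets of indices, proves the whole theorem. The only limit theorem for samples that we use is Kolmogorov's strong law: averages of i.i.d. integrable variables converge almost surely to their mean.

Section 2 recalls the VBZC. Section 3 contains the proof and compares it with the original one. Section 4, which is independent of that proof, comments on the scalar surfaces of SS.

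## 2. Vector-valued bivariate Zenga curve

Let $(X_1,X_2)$ have continuous marginal distribution functions, with $E|X_1|<\infty$. Quantile functions are left-continuous inverses, and $Q_j$ is that of $X_j$.

**Definition 2.1** (SS). For $u_1,u_2\in(0,1)$, let $Q_{12}(\cdot,u_2)$ be the quantile function of $X_1$ given $X_2>Q_2(u_2)$. Put
$$J_{12}=\int_0^{u_1}Q_{12}(p,u_2)\,dp,\qquad \mu_{12}=\int_0^1Q_{12}(p,u_2)\,dp,$$
and
$$M^-_{12}=\frac{J_{12}}{u_1},\qquad M^+_{12}=\frac{\mu_{12}-J_{12}}{1-u_1},\qquad I_{12}(u_1,u_2)=1-\frac{M^-_{12}}{M^+_{12}}. \tag{2.1}$$
The VBZC is the pair $(I_{12},I_{21})$, where $I_{21}$ is defined with the coordinates exchanged.

Write $a=Q_{12}(u_1,u_2)$, $b=Q_2(u_2)$ and $v=1-u_2$. Then
$$
\begin{aligned}
P(X_2>b)&=v, & E(X_1;\,X_2>b)&=v\mu_{12},\\
P(X_1\le a,\,X_2>b)&=u_1v,\qquad & E(X_1;\,X_1\le a,\,X_2>b)&=vJ_{12}.
\end{aligned}\tag{2.2}
$$
The two probabilities follow from the absence of atoms. For the expectations, note that given $X_2>b$, the variable $X_1$ has the law of $Q_{12}(U,u_2)$ with $U$ uniform on $(0,1)$. The event $\{Q_{12}(U,u_2)\le a\}$ contains $\{U\le u_1\}$ and has the same probability, so the two agree almost surely.

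SS Theorem 5.1 asserts that the VBZC determines the joint distribution. This fails even when the marginals are given.

**Example 2.1.** Consider the distributions of Gumbel (1960), with survival functions
$$\bar F(x_1,x_2)=e^{-x_1-x_2-\theta x_1x_2},\qquad x_1,x_2\ge0,\quad 0\le\theta\le1.$$
All have standard exponential marginals. Given $X_2>b$, the variable $X_1$ is exponential with rate $1+\theta b$. The ratio in (2.1) is unaffected by scale, so $I_{12}$ does not depend on $\theta$. By symmetry, neither does $I_{21}$.

The missing data are the conditional means. Shifna and Sunoj (2026b, Theorem 5.1) include them in their uniqueness theorem for the Lorenz analogue.

## 3. Nonparametric estimators of the VBZC

Let $(X_{1i},X_{2i})$, $i\ge1$, be independent copies of $(X_1,X_2)$. Let $\hat Q_2(u_2)$ be the $\lceil nu_2\rceil$-th smallest of $X_{21},\dots,X_{2n}$, and set
$$S=\{i\le n: X_{2i}>\hat Q_2(u_2)\},\qquad m=|S|,\qquad k=\lfloor mu_1\rfloor .$$
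Almost surely there are no ties, so $m=\lfloor nv\rfloor$, which is positive for large $n$. Let $L$ consist of the $k$ indices of $S$ with the smallest values of $X_{1i}$, and let $j$ be the next index of $S$ in this order. Write $T(C)=\sum_{i\in C}X_{1i}$. The estimators of SS are
$$\hat\mu_{12}=\frac{T(S)}{m},\qquad \hat J_{12}=\frac{T(L)+(mu_1-k)X_{1j}}{m}, \tag{3.1}$$
and $\hat I_{12}$ is obtained by substituting these in (2.1).

### 3.1. Strong consistency

**Theorem 3.1.** *Suppose that $(X_1,X_2)$ has continuous marginals and $E|X_1|<\infty$. At every $(u_1,u_2)\in(0,1)^2$ with $M^+_{12}\ne0$,*
$$\hat I_{12}(u_1,u_2)\xrightarrow{a.s.}I_{12}(u_1,u_2).$$
*The same holds for $\hat I_{21}$ with the coordinates exchanged in the hypotheses.*

This contains SS Theorem 5.4, which assumes in addition that the joint distribution is absolutely continuous.

*Proof.* Fix an outcome with no ties at which the strong law holds for the four averages corresponding to (2.2) and for $(|X_1|-K)_+$, $K=1,2,\dots$. Such outcomes have probability one.

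For sets $C,D\subset\{1,\dots,n\}$ depending on $n$, write $C\approx D$ if $|C\triangle D|=o(n)$. This relation is transitive, and nested sets whose sizes differ by $o(n)$ satisfy it. Moreover,
$$C\approx D\quad\Longrightarrow\quad T(C)=T(D)+o(n). \tag{3.2}$$
To see this, divide the inequality
$$|T(C)-T(D)|\le K\,|C\triangle D|+\sum_{i\le n}(|X_{1i}|-K)_+$$
by $n$, let $n\to\infty$, and then let $K\to\infty$.

Put $A=\{i\le n:X_{1i}\le a\}$ and $B=\{i\le n:X_{2i}>b\}$. We make two comparisons.

1. The sets $S$ and $B$ are nested, because both are upper segments in the order of $X_2$. Both have size $vn+o(n)$. Hence $S\approx B$, and so $A\cap S\approx A\cap B$.
2. The sets $L$ and $A\cap S$ are nested, because both are lower segments of $S$ in the order of $X_1$. Both have size $u_1vn+o(n)$, the first by definition and the second by step 1 and (2.2). Hence $L\approx A\cap S\approx A\cap B$.

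Now (3.2) and (2.2) give
$$T(S)=T(B)+o(n)=nv\mu_{12}+o(n),\qquad T(L)=T(A\cap B)+o(n)=nvJ_{12}+o(n).$$
Also $X_{1j}=o(n)$, since $\{j\}\approx\emptyset$. As $m/n\to v$ and $0\le mu_1-k<1$, (3.1) yields $\hat\mu_{12}\to\mu_{12}$ and $\hat J_{12}\to J_{12}$. Substituting in (2.1), where $M^+_{12}\neq0$, completes the proof. ∎

The same argument gives a stronger conclusion than SS state, one that applies to their contour plots.

**Corollary 3.1.** *Suppose that $(X_1,X_2)$ has continuous marginals, $X_1\ge0$ and $EX_1<\infty$. Then, almost surely, $\hat I_{12}\to I_{12}$ uniformly on compact subsets of $(0,1)^2$.*

*Proof.* Here $M^+_{12}>0$ everywhere. The four sample averages corresponding to (2.2) are monotone in each of $a$ and $b$, and their expectations are continuous in $(a,b)$. Convergence for all rational $a,b$ therefore gives convergence for all real $a,b$, so one event of probability one serves for every $u=(u_1,u_2)$.

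On this event, the proof of Theorem 3.1 is unchanged if the estimator is evaluated at points $u^{(n)}\to u$, because we still have $m=vn+o(n)$ and $k=u_1vn+o(n)$. Displaying the sample size and omitting the subscript 12, we obtain
$$\hat I_n(u^{(n)})\to I(u)\quad\text{whenever } u^{(n)}\to u\in(0,1)^2. \tag{3.3}$$

If uniform convergence failed on a compact set, there would be $\varepsilon>0$, points $w_r\to u$ in that set and $n_r\uparrow\infty$ with $|\hat I_{n_r}(w_r)-I(w_r)|>\varepsilon$. By pointwise convergence, choose $n'_r\uparrow\infty$ with $|\hat I_{n'_r}(w_r)-I(w_r)|<1/r$. By (3.3), both $\hat I_{n_r}(w_r)$ and $\hat I_{n'_r}(w_r)$ tend to $I(u)$, a contradiction. ∎

### 3.2. Comparison with the original proof

The proof in SS starts from the Glivenko–Cantelli theorem. It passes in turn to the marginal quantile, the conditional distribution function and the conditional quantile function, and then integrates by dominated convergence. The conditional mean is treated separately. The proof of Theorem 3.1 replaces this chain by two comparisons of nested sets and one truncation inequality.

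It also needs no counterpart of two steps that are unjustified in SS. One is the use of the law of large numbers for summands that depend on the whole sample through $\hat Q_2$. The other is the claim that $\hat Q_2(u_2)\to Q_2(u_2)$, which can fail under their hypotheses.

**Example 3.1.** Let $X_1$ be uniform on $[0,1]$ and let $X_2$ be independent of it and uniform on $[0,1]\cup[2,3]$. Then $Q_2(1/2)=1$, but $P(\hat Q_2(1/2)\ge2)=1/2$ for every odd $n$. Theorem 3.1 applies regardless, since it counts the observations between the two cutoffs and never uses the distance between them.

## 4. Bivariate Zenga surfaces

The first scalar surface of SS is
$$Z(u_1,u_2)=1-\frac{Q_1(u_1)\,Q_{21}(u_1,u_2)}{Q_1^{(1)}(u_1)\,Q_{21}^{(1)}(u_1,u_2)}.$$
Here $Q_{21}(u_1,\cdot)$ is the quantile function of $X_2$ given $X_1>Q_1(u_1)$. The superscript denotes the same construction for the law reweighted by $x_1x_2/E(X_1X_2)$. SS Theorem 2.1 asserts that $0\le Z<1$, and SS Theorem 2.2 that $Z\equiv0$ only for a constant vector. Both assertions fail.

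**Example 4.1.** Take the equal mixture of the uniform laws on $R=[1,2]\times[10,12]$ and $R'=[5,6]\times[1,2]$, and let $(u_1,u_2)=(3/5,1/2)$. Then $Q_1\ge5$ and $Q_{21}\ge1$.

The mean products on $R$ and $R'$ are $33/2$ and $33/4$, so reweighting gives them masses $2/3$ and $1/3$. Hence $Q_1^{(1)}\le2$. Given $X_1>Q_1^{(1)}$, the reweighted mass of $R'$ is $(1/3)/(2/5)=5/6$, so $Q_{21}^{(1)}\le2$. Thus $Z(3/5,1/2)\le-1/4$.

**Example 4.2.** Let $X_1$ be uniform on $[1,2]$ and $X_2=1/X_1$. Reweighting changes nothing, so $Z\equiv0$, although the vector is not constant.

The bounds in SS for ratios of lower and upper means do hold. Their monotonicity arguments can be condensed into one statement.

**Theorem 4.1.** *Let $g\ge0$ be non-decreasing in each argument on $(0,1)^d$, and fix $u\in(0,1)^d$. Let $M^-$ and $M^+$ be the averages of $g$ over $\prod_i(0,u_i)$ and $\prod_i(u_i,1)$, with $0<M^+<\infty$. Then $0\le1-M^-/M^+\le1$, and the value is $0$ if and only if $g$ is constant.*

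*Proof.* We have $0\le M^-\le g(u)\le M^+$. If $M^-=M^+$, then $g=g(u)$ almost everywhere on both boxes. Every point of the cube lies above one such point and below another, so $g$ is constant. The converse is immediate. ∎

For $X_1\ge0$, taking $d=1$ and $g=Q_{12}(\cdot,u_2)$ gives the bounds and the equality case in SS Theorem 5.2.

The second scalar surface of SS corresponds to $d=2$ and $g=Q_1Q_{21}$. Their right tail condition, in the form used in their proofs, says that $P(X_2>x_2\mid X_1>x_1)$ is non-decreasing in $x_1$. Both factors of $g$ are then non-negative and non-decreasing, so their product is a positive constant only if both are constant. This gives SS Theorems 4.1 and 4.2 whenever the surface is defined, with the convention that $Q_{21}=Q_2$ when $X_1$ is constant.
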